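\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\R}{\mathcal R}
\newcommand{\I}{\mathcal I}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\tmin}{t_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of Best-of-Both-Worlds Guarantees\\ for Online Learning with Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online learning with feedback graphs, in which playing one of $K$ actions reveals the losses of its out-neighbors in a directed graph $G$. \citet{RHCS22} proved that a single algorithm can have pseudo-regret $O(\sqrt{\ta T\ln K})$ against oblivious adversaries and $O\big((\ln T)^2\max_{S\in\I(G)}\sum_{i\in S:\Delta_i>0}\Delta_i^{-1}\big)$ against stochastic losses. Here $T$ is the horizon, $\I(G)$ is the family of strongly independent sets, $\ta$ is the largest size of such a set, and the $\Delta_i$ are the suboptimality gaps. We give a short proof of this theorem, with bounds that are at least as good as the original ones, constants included. The original construction keeps an auxiliary estimator of the losses in order to control the variance of the importance-weighted one. We remove the auxiliary estimator and show that the importance-weighted estimates control their own variance. All the concentration analysis then reduces to one use of Bernstein's inequality, at the first round in which an estimate is inaccurate.
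\end{abstract}

\section{Introduction}
\label{sec:intro}

In online learning, a player repeatedly picks one of $K$ actions, or arms, and pays the loss of the arm it picked \citep{CBL06,BCB12}. Its goal is a small regret, that is, a total loss not much larger than that of the best fixed arm.

How small the regret can be depends first on what the player sees. A feedback graph specifies this by listing, for each arm, the arms whose losses are revealed when it is played. Bandit feedback and full information are the two extreme cases. The regret also depends on how the losses arise: it grows as $\sqrt T$ if an adversary chooses them, and logarithmically if they are i.i.d. Best-of-both-worlds algorithms come close to both rates without being told which regime they face \citep{BS12,SS14,SL17,ZS21}.

For feedback graphs, \citet{EK21} obtained such guarantees in terms of a clique cover. \citet{RHCS22} replaced clique covers by independent sets with their algorithm EXP3.G++. Following \citet{SL17}, it maintains two estimates of each loss. An importance-weighted estimate drives exponential weights, and an unweighted estimate with confidence bounds sets the exploration rates. The stochastic analysis has five stages. It shows in turn that the confidence bounds are valid, that the exploration rates are large enough, that the observation counts concentrate, and that the gap estimates are not too small. It then makes a separate martingale argument for the importance-weighted estimates.

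It is natural to ask whether one estimate would do. The first version of EXP3++ for bandits did read the gaps off the importance-weighted losses \citep{SS14}. Its guarantee, however, was of order $(\ln T)^3$, with an additive term exponential in $1/\Dmin^2$. \citet{SL17} brought in the confidence bounds to remove these two defects.

\paragraph{Our contribution.}
We show that one estimate is enough, and that it makes the proof much shorter. The obstacle is a circularity: the accuracy of the estimates depends on the exploration rates, which are computed from the same estimates. We resolve it by choosing an error tolerance that reproduces itself. As long as the errors are within the tolerance, every arm is observed often enough to keep them there. This one argument (Lemma~\ref{lem:gaps}) replaces all five stages above, and it gives the main result of \citet{RHCS22}.

\begin{theorem}[Informal]
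\label{th:main}
For every directed feedback graph $G$ with self-loops and strong independence number $\ta$, there is an algorithm (Algorithm~\ref{alg:main}) with pseudo-regret $O(\sqrt{\ta T\ln K})$ in the adversarial regime and $O\big((\ln T)^2\max_{S\in\I(G)}\sum_{i\in S:\Delta_i>0}\Delta_i^{-1}\big)$ in the stochastic regime. The algorithm is told neither the regime nor the horizon.
\end{theorem}

As in the original, the informal stochastic bound omits a term that does not depend on $T$. The precise statements are Theorems~\ref{th:adv} and~\ref{th:stoc}. They allow several optimal arms, and for every instance and horizon their bounds are no larger than those in Theorems~2 and~3 of \citet{RHCS22}. The algorithm that attains them is a pruned version of EXP3.G++; we do not reanalyze the unpruned one. We quote only two textbook facts, both also used in the original proof: the regret inequality for exponential weights, and Bernstein's inequality for martingales.

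\subsection{Additional Related Work}

Feedback graphs were introduced by \citet{MS11}, and the adversarial regime was developed further by \citet{ACDK15,ACGMMS17}. The stochastic regime was studied by \citet{CKLB12}, \citet{BES14}, and \citet{LTW20}, among others.

Other best-of-both-worlds results for graphs rest on self-bounding arguments. Write $\alpha$ for the independence number. \citet{ITH22} obtain a stochastic bound of order $\alpha\ln T\,(\ln KT)^2/\Dmin$, with extra factors of $\ln T$ in the adversarial bound. \citet{DWZ23} reach $\min\{\ta,\alpha\ln K\}\ln K\ln T/\Dmin$ by composing a restarting scheme, a corralling algorithm, and a base learner. \citet{ITH24} improve the dependence on $K$ using a hybrid Tsallis regularizer and a theory of adaptive learning rates. The last two results have a better dependence on $T$ than Theorem~\ref{th:main}, and all three tolerate corruptions. On the other hand, all three assume a unique optimal arm and depend on the gaps only through $\Dmin$, so none of them gives Theorem~\ref{th:main} in full.

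The components of our algorithm are known. The gap estimate and the mixing rule are from \citet{SS14}, and the form of the exploration rate is from \citet{SL17}, as is the use of clipped estimates to handle early rounds. The greedy exploration set is due to \citet{RHCS22}. We also follow their adversarial analysis and their use of the adversarial bound for an initial period, which has a precedent in \citet{MG19}. Inductions that alternate between sampling rates and gap estimates appear, over epochs, in \citet{GKT19} and \citet{LLWZZ21}. What is new here, to our knowledge, is Lemma~\ref{lem:gaps} and its proof.

\section{Problem Setting and Definitions}
\label{sec:setting}

\paragraph{Problem Setting}
The learner knows a directed graph $G=(V,E)$ on $K\ge2$ arms, with a self-loop at every arm. In round $t=1,2,\dots$ it draws an arm $I_t$ from a distribution $p_t$, pays $\ell_{t,I_t}$, and sees $\ell_{t,i}$ for every $i$ with $(I_t,i)\in E$. The vectors $\ell_t\in[0,1]^V$ are independent of the learner's randomization. They are otherwise arbitrary in the adversarial regime, and they are i.i.d.\ in the stochastic regime, which is therefore a special case. The pseudo-regret is
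\[
\R_T=\max_{k\in V}\ \E\Big[\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,k})\Big].
\]
In the stochastic regime, let $\mu_i=\E[\ell_{1,i}]$, let $i^*$ be any minimizer of $\mu_i$, and let $\Delta_i=\mu_i-\mu_{i^*}$. Then
\begin{equation}
\label{eq:regret}
\R_T=\sum_{t=1}^T\E\Big[\sum_{i\in V}p_{t,i}\Delta_i\Big].
\end{equation}
We assume that some gap is positive, since otherwise $\R_T=0$, and write $\Dmin$ for the smallest positive gap. The symbol $\E_t$ denotes expectation given everything that happened before round $t$.

\paragraph{Properties of Graphs}
We use only the edges that are present in both directions. Let
\[
N(i)=\{j\in V:\ (i,j)\in E\text{ and }(j,i)\in E\}.
\]
Thus $i\in N(i)$, the relation $j\in N(i)$ is symmetric, and playing any arm of $N(i)$ reveals the loss of $i$.

\begin{definition}
A set $S\subseteq V$ is strongly independent if $j\notin N(i)$ for all distinct $i,j\in S$. The family of these sets is $\I(G)$, and the strong independence number is $\ta=\max_{S\in\I(G)}|S|$. In the stochastic regime we also put
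\[
H(G)=\max_{S\in\I(G)}\ \sum_{i\in S:\,\Delta_i>0}\frac1{\Delta_i}.
\]
\end{definition}

\section{Algorithm}
\label{sec:algo}

Algorithm~\ref{alg:main} mixes exponential weights with exploration on a strongly independent set. Its only statistic is the vector of cumulative importance-weighted losses $\tilde L_{t,i}=\sum_{s<t}\tilde\ell_{s,i}$. The learning rate, gap estimates, and exploration rates are
\begin{equation}
\label{eq:params}
\begin{gathered}
\eta_t=\frac12\min\bigg\{\frac1\ta,\ \sqrt{\frac{\ln K}{\ta t}}\bigg\},\qquad
\hat\Delta_{t,i}=\min\bigg\{1,\ \frac{\tilde L_{t,i}-\min_j\tilde L_{t,j}}{t}\bigg\},\\
\xi_{t,i}=\min\bigg\{\eta_t,\ \frac{640\ln t}{t\,\hat\Delta_{t,i}^2}\bigg\}.
\end{gathered}
\end{equation}
We set $\xi_{t,i}=\eta_t$ when $\hat\Delta_{t,i}=0$, and in particular when $t=1$. Given $\ta$, which the tuning in Theorems~2 and~3 of \citet{RHCS22} also requires, a round takes $O(K^2)$ operations.

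\begin{algorithm}[ht]
\caption{EXP3.G++ with a single estimator}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} the graph $G$ and $\ta$. \quad \textbf{Initialize:} $\tilde L_{1,i}=0$ for all $i$.
\FOR{$t=1,2,\dots$}
\STATE Compute $\eta_t$, $\hat\Delta_t$, and $\xi_t$ from \eqref{eq:params}
\STATE Let $S_t$ be the output of Algorithm~\ref{alg:greedy} on the weights $\hat\Delta_{t,i}$
\STATE $\forall i$: $\ q_{t,i}=e^{-\eta_t\tilde L_{t,i}}\big/\sum_je^{-\eta_t\tilde L_{t,j}}$ and $\varepsilon_{t,i}=\xi_{t,i}\ind[i\in S_t]$
\STATE $\forall i$: $\ p_{t,i}=\big(1-\sum_j\varepsilon_{t,j}\big)q_{t,i}+\varepsilon_{t,i}$ and $P_{t,i}=\sum_{j\in N(i)}p_{t,j}$
\STATE Play $I_t\sim p_t$
\STATE $\forall i$: $\ \tilde\ell_{t,i}=\ell_{t,i}\ind[I_t\in N(i)]/P_{t,i}$ and $\tilde L_{t+1,i}=\tilde L_{t,i}+\tilde\ell_{t,i}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Greedy strongly independent set}
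\label{alg:greedy}
\begin{algorithmic}
\STATE \textbf{Input:} weights $w_i$ for $i\in V$. \quad \textbf{Initialize:} $S=\emptyset$.
\STATE Scan the arms by increasing weight, and add arm $i$ to $S$ if $S\cap N(i)=\emptyset$
\STATE \textbf{Output:} $S$
\end{algorithmic}
\end{algorithm}

The next proposition contains everything we need to know about the graph. Part (b) is the covering property of \citet{RHCS22}, and part (c) is a standard inequality \citep{MS11,ACGMMS17}. The same greedy scan proves both.

\begin{prop}
\label{prop:graph}
In every round $t$:
\begin{enumerate}
\item[(a)] $S_t\in\I(G)$ and $\sum_i\varepsilon_{t,i}\le\ta\eta_t\le\frac12$. Hence $p_t$ is a distribution and $\frac12q_{t,i}\le p_{t,i}\le q_{t,i}+\varepsilon_{t,i}$.
\item[(b)] $P_{t,i}\ge\xi_{t,i}>0$ for every $i\in V$.
\item[(c)] $\sum_ip_{t,i}/P_{t,i}\le\ta$.
\end{enumerate}
\end{prop}

\begin{proof}
The output $S$ of Algorithm~\ref{alg:greedy} is strongly independent by construction, which gives (a). Each arm is either added or blocked by an earlier one, so every $i$ has some $j\in S\cap N(i)$ with $w_j\le w_i$. For the weights $\hat\Delta_{t,i}$ this yields $P_{t,i}\ge\varepsilon_{t,j}=\xi_{t,j}\ge\xi_{t,i}$, which is (b). For the weights $P_{t,i}$ it yields
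\[
\sum_{i\in V}\frac{p_{t,i}}{P_{t,i}}\le\sum_{j\in S}\sum_{i\in N(j)}\frac{p_{t,i}}{P_{t,j}}=|S|\le\ta.\qedhere
\]
\end{proof}

Since $P_{t,i}$ is the conditional probability that $I_t\in N(i)$, the loss estimates satisfy
\begin{equation}
\label{eq:iw}
0\le\tilde\ell_{t,i}\le\frac1{P_{t,i}},\qquad
\E_t[\tilde\ell_{t,i}]=\E_t[\ell_{t,i}],\qquad
\E_t[\tilde\ell_{t,i}^{\,2}]\le\frac1{P_{t,i}}.
\end{equation}

We need just one concentration statement about the algorithm.

\begin{lemma}
\label{lem:gaps}
In the stochastic regime, let $t\ge2$ be a round with
\begin{equation}
\label{eq:late}
t\Dmin^2\ \ge\ \max\Big\{\sqrt t,\ \frac{160\ln t}{\eta_t}\Big\}.
\end{equation}
Then, with probability at least $1-2K/t^2$, we have $\hat\Delta_{t,i}\ge\Delta_i/2$ for all $i\in V$.
\end{lemma}

The proof is in Appendix~\ref{app:gaps}. The idea is to allow the estimated mean of arm $i$ in round $s\le t$ an error of one fifth of
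\[
g_{s,i}=\max\big\{\Delta_i,\ \Dmin\sqrt{t/s}\big\}.
\]
This tolerance has two useful properties. First, an arm with a large gap is estimated poorly, but its own gap absorbs its error, so it cannot pull down the minimum in \eqref{eq:params}. Hence $\hat\Delta_{s,i}=O(g_{s,i})$, and the variance of $\tilde\ell_{s,i}$ is at most a small multiple of $sg_{s,i}^2/\ln t$. Second, $sg_{s,i}^2$ is nondecreasing in $s$, so this variance bound also covers all earlier rounds. It is exactly the bound that Bernstein's inequality needs to return the tolerance we started from.

\section{Adversarial Analysis}
\label{sec:adv}

The first half of Theorem~\ref{th:main} takes the following form.

\begin{theorem}
\label{th:adv}
For every oblivious loss sequence and every $T\ge1$, Algorithm~\ref{alg:main} satisfies
\[
\R_T\le4\sqrt{\ta T\ln K}.
\]
\end{theorem}

The bound of \citet[Theorem~2]{RHCS22} is $4\sqrt{\ta T\ln K}+K$. The extra $K$ pays for initializing the unweighted estimates, which we do not have.

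\paragraph{Proof sketch.}
This is the usual analysis of exponential weights. By Proposition~\ref{prop:graph}, the exploration and the second-order term each cost at most $\ta\eta_t$ in round $t$. The full proof is in Appendix~\ref{app:adv}.

\section{Stochastic Analysis}
\label{sec:stoc}

The second half of Theorem~\ref{th:main} holds with the same tuning.

\begin{theorem}
\label{th:stoc}
In the stochastic regime, for every $T\ge1$, Algorithm~\ref{alg:main} satisfies
\[
\R_T\le1280\,H(G)(\ln T)^2+\frac{9000K}{\Dmin^2}\ln\frac{1000K}{\Dmin^2}.
\]
\end{theorem}

For comparison, the bound of \citet[Theorem~3]{RHCS22}, with their parameter $\beta=320$ substituted, is
\[
1280\,H(G)(\ln T)^2+\frac{25920K}{\Dmin^2}\ln\frac{614400K^2}{\Dmin^4}+2\ta\ln T+\sum_{i:\Delta_i>0}\frac{4\ta}{\Delta_i}.
\]
The leading terms agree, our second term is smaller, and the last two terms do not arise.

\paragraph{Proof sketch.}
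Theorem~\ref{th:adv} pays for an initial period, after which \eqref{eq:late} holds. From then on Lemma~\ref{lem:gaps} controls both parts of $p_t$ at once, because both are bounded by decreasing functions of the same gap estimates. The exponential weights of suboptimal arms are negligible, and the exploration costs $O(H(G)\ln t/t)$ in round $t$. The full proof is in Appendix~\ref{app:stoc}.

\section{Extension to Time Varying Feedback Graphs}
\label{sec:time}

Suppose that graphs $G_1,G_2,\dots$ with self-loops are fixed in advance, that $G_t$ is shown to the learner before round $t$, and that a bound $\ta\le K$ on all their strong independence numbers is known. Run Algorithm~\ref{alg:main} with $G_t$ in round $t$. The graph enters our proofs only through Proposition~\ref{prop:graph} and \eqref{eq:iw}, each of which concerns a single round. So Theorem~\ref{th:adv} holds unchanged, and Theorem~\ref{th:stoc} holds with $\max_{t\le T}H(G_t)$ in place of $H(G)$. In a separate extension, \citet[Theorem~4]{RHCS22} also adapt to unknown independence numbers with a different tuning. We do not treat that extension.

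\section{Conclusion}

The guarantees of \citet{RHCS22} can be obtained without confidence bounds, observation counts, or a second loss estimator. Importance-weighted estimates that set their own exploration rates stay accurate, and this one fact carries the stochastic analysis. For the graph with only self-loops, it also shows that the gap estimate of \citet{SS14} already supports the $(\ln T)^2$ rate of \citet{SL17}, with an additive term polynomial in $1/\Dmin$.

\appendix

\section{Tools}
\label{app:tools}

These are the only results that we use without proof.

\begin{lemma}[Exponential weights; {\citealp[Lemma~7]{SS14}}]
\label{lem:hedge}
Let $X_{t,i}\ge0$ for $t\ge1$ and $i\in V$, let $\eta_1\ge\eta_2\ge\dots>0$, and let $q_t$ be the distribution on $V$ with $q_{t,i}\propto\exp(-\eta_t\sum_{s<t}X_{s,i})$. Then for every $k\in V$,
\[
\sum_{t=1}^T\Big(\sum_iq_{t,i}X_{t,i}-X_{t,k}\Big)\le\frac{\ln K}{\eta_T}+\sum_{t=1}^T\frac{\eta_t}2\sum_iq_{t,i}X_{t,i}^2.
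\]
\end{lemma}

\begin{lemma}[Bernstein's inequality; {\citealp{Fre75}}; {\citealp[Lemma~A.8]{CBL06}}]
\label{lem:bernstein}
Let $v>0$ be a constant, and let $Y_1,\dots,Y_n$ be martingale differences with $|Y_r|\le v$ and $\E_r[Y_r^2]\le v$. Then for every $a>0$,
\[
\Prob\bigg[\Big|\sum_{r=1}^nY_r\Big|>a\bigg]\le2\exp\Big(-\frac{a^2}{2v(n+a/3)}\Big).
\]
\end{lemma}

\section{Proof of Theorem~\ref{th:adv}}
\label{app:adv}

If $T\le\ta\ln K$, then $\R_T\le T\le\sqrt{\ta T\ln K}$. Otherwise $\eta_T=\frac12\sqrt{\ln K/(\ta T)}$. By \eqref{eq:iw} and parts (a) and (c) of Proposition~\ref{prop:graph},
\[
\E_t[\ell_{t,I_t}]\le\E_t\Big[\sum_iq_{t,i}\tilde\ell_{t,i}\Big]+\ta\eta_t
\qquad\text{and}\qquad
\E_t\Big[\sum_iq_{t,i}\tilde\ell_{t,i}^{\,2}\Big]\le\sum_i\frac{2p_{t,i}}{P_{t,i}}\le2\ta.
\]
Apply Lemma~\ref{lem:hedge} to $X_{t,i}=\tilde\ell_{t,i}$ and take expectations. Since $\E[\tilde\ell_{t,k}]=\E[\ell_{t,k}]$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$,
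\[
\R_T\le\frac{\ln K}{\eta_T}+2\ta\sum_{t=1}^T\eta_t\le2\sqrt{\ta T\ln K}+2\sqrt{\ta T\ln K}.
\]
This is the claimed bound.\qed

\section{Properties of the Gap Estimates}
\label{app:gaps}

We prove Lemma~\ref{lem:gaps}. Fix $t$ and put $m=t\Dmin^2$. By \eqref{eq:late} and $\eta_t\le\frac12$, we have $t\ge m\ge200$ and $\ln m\ge\frac12\ln t$. For $1\le s\le t$ and $i\in V$, define
\[
M_{s,i}=\sum_{r<s}(\tilde\ell_{r,i}-\mu_i),\qquad
g_{s,i}=\max\big\{\Delta_i,\sqrt{m/s}\big\},\qquad
v_{s,i}=\frac{sg_{s,i}^2}{160\ln t}=\frac{\max\{s\Delta_i^2,\,m\}}{160\ln t}.
\]
The numbers $v_{s,i}$ are deterministic and nondecreasing in $s$. For any two arms,
\begin{equation}
\label{eq:diff}
\tilde L_{s,i}-\tilde L_{s,j}=(s-1)(\Delta_i-\Delta_j)+M_{s,i}-M_{s,j}.
\end{equation}
Call a round $s$ \emph{bad} if $m\le s\le t$ and $|M_{s,i}|>sg_{s,i}/5$ for some $i$.

\paragraph{Small errors imply small variance.}
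We claim that
\begin{equation}
\label{eq:claim}
\text{if $s\le t$ is not bad, then $1/P_{s,i}\le v_{s,i}$ for all $i$.}
\end{equation}
By Proposition~\ref{prop:graph}(b), it is enough to bound $1/\xi_{s,i}$. Condition \eqref{eq:late} gives $1/\eta_s\le1/\eta_t\le m/(160\ln t)\le v_{s,i}$. This settles $s=1$, and for $s\ge2$ it remains to show that $s\hat\Delta_{s,i}^2/(640\ln s)\le v_{s,i}$, that is,
\begin{equation}
\label{eq:need}
\frac{s\hat\Delta_{s,i}^2}{\ln s}\le\frac{4sg_{s,i}^2}{\ln t}.
\end{equation}
If $2\le s<m$, then $\hat\Delta_{s,i}\le1$ bounds the left side by $s/\ln s\le m/\ln m\le2m/\ln t$, and \eqref{eq:need} follows from $m\le sg_{s,i}^2$. If $s\ge m$, then \eqref{eq:diff} and the assumption that $s$ is not bad give, for every $j$,
\[
\tilde L_{s,i}-\tilde L_{s,j}\ \le\ \tfrac65sg_{s,i}+\tfrac15sg_{s,j}-(s-1)\Delta_j\ \le\ \tfrac75sg_{s,i}.
\]
The last step uses $g_{s,j}\le\Delta_j+g_{s,i}$ and $s/5\le s-1$. Hence $\hat\Delta_{s,i}^2\le2g_{s,i}^2$. Together with $\ln s\ge\frac12\ln t$, this proves \eqref{eq:need}.

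\paragraph{A first bad round is unlikely.}
For each fixed integer $s\in[m,t]$ and each arm $i$, let
\[
Z_{s,i}=\sum_{r<s}(\tilde\ell_{r,i}-\mu_i)\,\ind\big[1/P_{r,i}\le v_{s,i}\big].
\]
The $r$-th indicator is determined before round $r$. So, by \eqref{eq:iw}, the summands are martingale differences whose absolute values and conditional variances are at most $v_{s,i}$. Apply Lemma~\ref{lem:bernstein} with $n=s-1$ and $a=sg_{s,i}/5$. Since $s\ge m$, we have $g_{s,i}\le1$, so $n+a/3\le16s/15$ and
\[
\Prob\big[|Z_{s,i}|>sg_{s,i}/5\big]\le2\exp\Big(-\frac{3sg_{s,i}^2}{160\,v_{s,i}}\Big)=\frac2{t^3}.
\]
Now suppose that $s$ is the first bad round. By \eqref{eq:claim}, $1/P_{r,i}\le v_{r,i}\le v_{s,i}$ for all $r<s$ and all $i$. Thus $Z_{s,i}=M_{s,i}$ for all $i$, and so $|Z_{s,i}|>sg_{s,i}/5$ for some $i$. A union bound over the at most $Kt$ pairs $(s,i)$ shows that a bad round exists with probability at most $2K/t^2$.

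\paragraph{A lower bound for $\hat\Delta_{t,i}$.}
Suppose that round $t$ is not bad, and let $\Delta_i>0$. Then $g_{t,i}=\Delta_i$ and $g_{t,i^*}=\Dmin\le\Delta_i$. By \eqref{eq:diff} and $t\ge10$,
\[
\tilde L_{t,i}-\tilde L_{t,i^*}\ge(t-1)\Delta_i-\tfrac25t\Delta_i\ge\tfrac12t\Delta_i.
\]
Hence $\hat\Delta_{t,i}\ge\Delta_i/2$. For optimal arms this inequality is trivial.\qed

\section{Proof of Theorem~\ref{th:stoc}}
\label{app:stoc}

\paragraph{Control over the initial rounds.}
Let $A=1000K/\Dmin^2$, and let $\tmin$ be the last round $t$ with $\sqrt{\ta t\ln K}\le2A\ln A$. Note that $\tmin\ge3$. By Theorem~\ref{th:adv}, the first $\min\{T,\tmin\}$ rounds contribute at most $8A\ln A$ to \eqref{eq:regret}.

We check that every $t>\tmin$ satisfies \eqref{eq:late}. Put $y=\sqrt{\ta t\ln K}$, so that $y>2A\ln A$. This implies $y\ge A\ln y$, because $x/\ln x$ increases for $x\ge e$ and $\ln(2A\ln A)\le2\ln A$. It also implies $y\ge\ta\ln K$, that is, $t\ge\ta\ln K$, and so $t\eta_t=y/(2\ta)$. Finally, $y^2/K^2\le t\le y^3$. Therefore
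\[
\sqrt t\,\Dmin^2\ge\frac{y\Dmin^2}K\ge1
\qquad\text{and}\qquad
\eta_tt\Dmin^2\ge\frac{y\Dmin^2}{2K}=\frac{500y}A\ge500\ln y\ge160\ln t.
\]

\paragraph{Control over the remaining rounds.}
Let $t>\tmin$, and suppose that the event of Lemma~\ref{lem:gaps} holds. By \eqref{eq:late}, every suboptimal arm has
\[
q_{t,i}\le e^{-\eta_t(\tilde L_{t,i}-\min_j\tilde L_{t,j})}\le e^{-\eta_tt\hat\Delta_{t,i}}\le e^{-\eta_tt\Dmin^2/2}\le t^{-2}.
\]
Since $S_t\in\I(G)$, we also have
\[
\sum_i\varepsilon_{t,i}\Delta_i\le\sum_{i\in S_t:\,\Delta_i>0}\frac{640\ln t}{t(\Delta_i/2)^2}\,\Delta_i\le2560\,H(G)\frac{\ln t}t.
\]
The event fails with probability at most $2K/t^2$, and $\sum_ip_{t,i}\Delta_i\le1$ always. Using $p_{t,i}\le q_{t,i}+\varepsilon_{t,i}$, we obtain
\[
\E\Big[\sum_ip_{t,i}\Delta_i\Big]\le2560\,H(G)\frac{\ln t}t+\frac{3K}{t^2}.
\]
Comparison with integrals gives $\sum_{t=4}^T(\ln t)/t\le\frac12(\ln T)^2$ and $\sum_{t\ge4}t^{-2}\le\frac13$. Summing over $\tmin<t\le T$ and adding the initial rounds,
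\[
\R_T\le8A\ln A+1280\,H(G)(\ln T)^2+K\le1280\,H(G)(\ln T)^2+9A\ln A.
\]
This is the claimed bound.\qed

\end{document}
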